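# Efficiency from Robustness: An Exact Law for the Information Retained by Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretive efficiency is the fraction of task-relevant information that survives a representation. It has been observed to move together with robustness to Gaussian noise. We determine the relation for random representations. For every distribution on the unit ball, in every dimension, the information in $k$ noisy random features equals the mean of an explicit transform of a pointwise robustness profile, up to $O(k^{20/21})$. No independence, ergodicity or concentration is assumed. This extends the replica formula, in a necessarily corrected form, to arbitrary bounded inputs and to deep random networks acting on them. For linear features and finitely many classes, we show that when one noise level is optimal for most inputs, slightly more than $k$ features retain asymptotically as much label information as survives that noise. For normalized data we also prove such a comparison at every $k$, with no error term and an optimal constant.

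## 1 Introduction

We ask how much task-relevant information a random representation retains when nothing is assumed about the structure of the data. Katende [1] proposed scoring a representation $Z$ by its *interpretive efficiency*, whose main instance is $I(Z;Y)/I(X;Y)$. The experiments in [1] vary the dimension of random projections and other encoders, add Gaussian noise to the inputs, and report that efficiency and robustness move together. The theory there does not explain this. We show that, for random representations, the behavior of the data under Gaussian noise determines the retained information to leading order.

Exact answers are known for special distributions. Information and Fisher fractions of projected Gaussian data are computed in [11, 12]. For inputs with independent coordinates, the replica predictions of [2, 3] were proved in [4, 5] for linear features and in [6] for nonlinear ones. Multilayer models with independent inputs are treated in [7, 8], and Markov inputs by the replica heuristic in [10]. Reeves [9] postulated a general formula in terms of the curve $s\mapsto I(X;\sqrt sX+G)$, and named concentration of the information density as a main requirement. For arbitrary data that concentration fails, and so does the formula (Example 1). To our knowledge, no formula valid for all input distributions was available.

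We have three aims. The first is to prove such a formula, in which each data point selects its own noise level. The second is to reach classification tasks, whose information is too small to be seen by a leading-order formula. The third is to give a comparison that holds with no error term.

Several ingredients come from earlier work. Adding one measurement at a time through a conditional central limit theorem follows [4, 15]. Our path for the lower bound is a discrete form of adaptive interpolation [13], or of a characteristic in the Hamilton–Jacobi approach [14]. Passing from quadratic to Shannon information follows [17]. The main new step partitions the data according to an entire two-parameter information profile. This creates the missing concentration at a cost of $O(k^{2/3})$ nats, and is related to information-spectrum slicing [16].

### 1.1 Setup and Definitions

**Assumption 1.** The input $X\in\mathbb R^d$ has law $P$ and satisfies $\|X\|\le1$. The label $Y$ takes values in a standard Borel space, and $P_y$ is the law of $X$ given $Y=y$. The activation $f:\mathbb R\to\mathbb R$ is $K$-Lipschitz. All channel randomness is independent of the inputs, labels and targets. Logarithms are natural.

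**Definition 1 (Random features).** Let $a_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ be independent, and put
$$Z_i=f(\langle a_i,X\rangle)+\xi_i,\qquad \mathcal Z_k=(a_i,Z_i)_{i\le k}.$$
When $0<I(X;Y)<\infty$, the efficiency is $E_k=I(Y;\mathcal Z_k)/I(X;Y)$. This is the population ratio of [1], averaged over the weights. *Linear features* are the case $f(z)=z/\tau$, a random projection read with noise of variance $\tau^2$.

**Definition 2 (Robustness profile).** Let $W_s=sX+B_s$, with $B$ a standard Brownian motion in $\mathbb R^d$. Observing $W_s$ amounts to observing $X$ in Gaussian noise of variance $1/s$. The profile of a point $x$ is
$$r_x(s)=\mathrm{KL}\big(\mathrm{Law}(W_s\mid X=x)\,\big\|\,\mathrm{Law}(W_s)\big).$$
Its mean is $I(X;W_s)$.

**Definition 3 (Transform).** For $0\le v\le\rho\le1$ and independent standard normals $N_1,N_2,\xi$, set
$$H_\rho(v)=I\big(N_2;\,f(\sqrt{\rho-v}\,N_1+\sqrt v\,N_2)+\xi\ \big|\ N_1\big),\qquad \Psi_\rho(\lambda)=\max_{0\le v\le\rho}\Big\{H_\rho(v)-\frac{\lambda v}2\Big\}.$$
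The transformed profile is
$$\mathcal L_k^P(x)=\min_{\lambda\ge0}\big\{r_x(k\lambda)+k\Psi_{\|x\|^2}(\lambda)\big\}.$$
For linear features we also use
$$\psi(\lambda)=\tfrac12\big(\lambda\tau^2-1-\log(\lambda\tau^2)\big),\qquad I_\tau=\big[(1+\tau^2)^{-1},\tau^{-2}\big].$$

## 2 Theoretical Framework and Main Results

Each theorem is followed by a short sketch. The appendices contain the complete proofs.

### 2.1 The Exact Law

**Theorem 1 (Information retained by random features).** There is $C=C(K)$ such that, for all $d$, $k$ and $P$,
$$\Big|\mathrm{KL}\big(\mathrm{Law}(\mathcal Z_k\mid X=x)\,\big\|\,\mathrm{Law}(\mathcal Z_k)\big)-\mathcal L_k^P(x)\Big|\le Ck^{20/21}$$
for all $x$ outside a set of $P$-probability at most $\exp(-k^{2/3})$. Consequently,
$$\big|I(X;\mathcal Z_k)-\mathbb E\,\mathcal L_k^P(X)\big|\le Ck^{20/21}.$$
For linear features, $\mathcal L_k^P(x)$ may be replaced by $\min_{\lambda\in I_\tau}\{r_x(k\lambda)+k\psi(\lambda)\}$.

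*Sketch.* Group points whose information profiles agree to within $k^{2/3}$. Within a group, the squared error of the posterior mean concentrates around its mean $V$. One more feature then contributes $H_\rho(V)$ nats, while raising $s$ by $\lambda$ contributes $\lambda V/2$. We exchange features for Gaussian observations one at a time. A constant exchange rate gives the upper bound, and an adaptive rate gives the lower bound.

**Corollary 1 (Efficiency of an arbitrary task).** Whenever $E_k$ is defined,
$$\left|E_k-\frac{\mathbb E\big[\mathcal L_k^P(X)-\mathcal L_k^{P_Y}(X)\big]}{I(X;Y)}\right|\le\frac{Ck^{20/21}}{I(X;Y)}.$$

**Corollary 2 (Ergodic sources).** Let $(x_i)$ be stationary and ergodic, with $|x_i|\le1$ and $\rho=\mathbb Ex_1^2$. Let $\mathsf i(\gamma)$ be its mutual information rate through the scalar channel $\sqrt\gamma\,x_i+G_i$, where the $G_i$ are independent standard normals. If $X=d^{-1/2}(x_1,\dots,x_d)$ and $k/d\to\alpha\in(0,\infty)$, then
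$$\frac1d\,I(X;\mathcal Z_k)\longrightarrow\min_{\lambda\ge0}\big\{\mathsf i(\alpha\lambda)+\alpha\Psi_\rho(\lambda)\big\}.$$

Because Theorem 1 is pointwise, it can be iterated. Write $\Psi^g$ for the function in Definition 3 with activation $g$.

**Corollary 3 (Deep random networks).** Let $X^0=X$ and $X^j=k_j^{-1/2}f_j(A_jX^{j-1})$ for $1\le j\le J$. Here the $A_j$ are independent standard Gaussian matrices with $k_j\in[k/K,Kk]$ rows. Each $f_j$ acts coordinatewise, is $K$-Lipschitz, and satisfies $|f_j|\le1$. Starting from $\rho_0=\|X\|^2$ and $R_0=r_X$, define
$$\rho_j=\mathbb E_{N_1}f_j(\sqrt{\rho_{j-1}}N_1)^2,\qquad R_j(s)=\inf_{\lambda\ge0}\Big\{R_{j-1}(k_j\lambda)+k_j\Psi^{\sqrt{s/k_j}\,f_j}_{\rho_{j-1}}(\lambda)\Big\}.$$
For $s\le Kk$ and an independent standard Gaussian vector $G$,
$$\big|I(X;\sqrt s\,X^J+G\mid A_1,\dots,A_J)-\mathbb ER_J(s)\big|\le C(K,J)\,k^{20/21}.$$

### 2.2 Tasks with Finitely Many Classes

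Corollary 1 is informative when $I(X;Y)\gg k^{20/21}$. A binary label is far below this scale, but the minimizing noise level still controls it.

Fix $\tau>0$ and use linear features. The dimension and the law of $X$ may depend on $k$ in any way. Call a deterministic sequence $\lambda_k\in I_\tau$ an *effective level* if
$$\frac1k\Big(r_X(k\lambda_k)+k\psi(\lambda_k)-\min_{\lambda\in I_\tau}\{r_X(k\lambda)+k\psi(\lambda)\}\Big)\to0\quad\text{in probability}.$$
Every source in Corollary 2 has one. Write $\mathrm{mmse}(T\mid O)=\mathbb E(T-\mathbb E[T\mid O])^2$.

**Theorem 2 (Robust information is retained).** Let $\lambda_k$ be an effective level, let $\varepsilon>0$, and put $k'=\lceil(1+\varepsilon)k\rceil$. For every sequence of targets with $|T|\le1$,
$$\mathrm{mmse}(T\mid\mathcal Z_{k'})\le\mathrm{mmse}(T\mid W_{k\lambda_k})+o(1).$$
For every sequence of labels with a bounded number of classes,
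$$I(Y;\mathcal Z_{k'})\ge I(Y;W_{k\lambda_k})-o(1).$$

The label may depend on all coordinates of $X$ in an arbitrary way. By data processing, both conclusions also hold for the noiseless projection.

*Sketch.* Near the optimal exchange path, the posterior covariance has nearly constant trace and small operator norm. There, one feature is worth nearly $\lambda_k$ units of $s$ for every target.

### 2.3 A Comparison at Every Width

**Theorem 3 (Optimal comparison for normalized data).** Suppose $\|X\|=1$ almost surely. Let $A$ be a standard Gaussian $k\times d$ matrix, let $\tau\ge0$, and put $U=AX+\tau\xi$ with $\xi\sim\mathcal N(0,I_k)$. For all $d,k$, every label $Y$, and every square-integrable target $T$,
$$I(Y;U\mid A)\ge I\big(Y;W_{k/(2+\tau^2)}\big),\qquad \mathrm{mmse}(T\mid A,U)\le\mathrm{mmse}\big(T\mid W_{k/(2+\tau^2)}\big).$$
For each $k$, if $2$ is replaced by a smaller constant, both inequalities fail for some data and some $\tau$.

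Taking $T$ to be a directional score in a regular parametric model gives the same ordering for Fisher information, the local efficiency considered in [1].

*Sketch.* Every polynomial statistic of the noisy input is matched by a statistic of the projection with the same conditional mean and no larger conditional variance.

## 3 Minimal Synthetic Examples

Both examples use linear features. Let $\mathbf e_J$ be a uniformly chosen basis vector of $\mathbb R^M$, and let $M\to\infty$ before $k$.

**Example 1 (The minimum must be taken pointwise).** Let $X$ equal $0$ or $\mathbf e_J$ with equal probability. By the law of large numbers, the likelihood ratio of $W_s$ against pure noise tends to $1$. Hence $r_0(s)\to0$ and $r_{\mathbf e_j}(s)\to s/2$. Theorem 1 gives
$$I(X;\mathcal Z_k)=\tfrac k4\log(1+\tau^{-2})+O(k^{20/21}).$$
The usual formula, applied to the averaged curve $I(X;W_s)\to s/4$, gives $\frac k2\log(1+\frac12\tau^{-2})$. This is too large by a positive multiple of $k$.

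**Example 2 (Theorem 2 cannot be an equality).** Let $Y$ be a fair bit and $X=(1-Yk^{-1/4})^{1/2}\mathbf e_J$. Then $r_x(s)\to s\|x\|^2/2$, so $(1+\tau^2)^{-1}$ is an effective level. The noisy input carries no information about $Y$ in the limit. The statistic $\sum_iZ_i^2$ identifies $Y$ with probability tending to one.

## 4 Validation

We check the results against cases whose answers are known.

**Independent coordinates.** For a bounded i.i.d. source, Corollary 2 is the formula of [4, 5, 6].

**Orthogonal classes.** Let $X=\mathbf e_Y$ with $M$ equally likely classes. Then $r_x(s)=\min\{s/2,\log M\}+O(1+\sqrt s)$ on the support of $X$, and
$$E_k=\min\{1,\ kH_1(1)/\log M\}+O(k^{20/21}/\log M).$$
This is the prediction of Shannon's random-coding theorem with a Gaussian codebook.

**The effective level.** Let $X$ be uniform on $\{\pm d^{-1/2}\}^d$, let $T=\sqrt d\,X_1$, and let $k/d\to\alpha$. When the minimizer $\lambda$ is unique, $\mathrm{mmse}(T\mid\mathcal Z_k)$ and $\mathrm{mmse}(T\mid W_{k\lambda})$ have the same limit [4, 6]. So the level in Theorem 2 cannot be raised in general.

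## 5 Discussion

In Theorem 1 the data enter only through their norms and robustness profiles, and the representation only through $k$ and $\Psi$. The ambient dimension plays no role. Example 1 shows that averaged robustness is not enough for heterogeneous data.

The results concern population information, not the featurewise estimates reported in [1]. They assume Gaussian weights and bounded inputs, and Theorem 1 needs readout noise. We do not expect the exponent $20/21$ to be optimal. Theorem 2 needs a noise level shared by most inputs, whereas Theorems 1 and 3 do not.

## 6 Conclusion

For random representations, the observed association between efficiency and robustness reflects an exact law. The retained information is, to leading order, the mean transformed robustness profile. For classification, robustness at the effective noise level gives a lower bound on efficiency.

## Appendix A. Proofs of Section 2.1

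**Notation.** Constants $C$ depend only on $K$ and may change from line to line. Put
$$\kappa=k^{2/3},\qquad\delta=k^{16/21},\qquad L=k^{20/21},\qquad S=(2K^2+2)k.$$
Then $\kappa^2/\delta^2=\delta/L=k^{-4/21}$.

Let $\mathcal F_{n,s}$ be generated by $\mathcal Z_n$ and $(W_t)_{t\le s}$. The posterior of $X$ depends on this path only through $W_s$. Write $m(n,s)$ and $\Sigma(n,s)$ for the posterior mean and covariance, and set
$$e(n,s)=\|X-m(n,s)\|^2,\qquad V(n,s)=\mathbb Ee(n,s),$$
$$D_x(n,s)=\mathrm{KL}\big(\mathrm{Law}(\mathcal Z_n,W_s\mid X=x)\,\big\|\,\mathrm{Law}(\mathcal Z_n,W_s)\big).$$

We use three standard facts.

- **(S1)** Under a standard Gaussian measure, $\mathrm{Var}\,g\le\mathbb E\|\nabla g\|^2$. For $g>0$, also $\mathrm{Ent}(g)\le\frac12\mathbb E[\|\nabla g\|^2/g]$.
- **(S2)** If $R,R'$ are square-integrable real variables independent of $\xi\sim\mathcal N(0,1)$, the differential entropies satisfy $|h(R+\xi)-h(R'+\xi)|\le\|R-R'\|_{L^2}$. This is [11, Lemma 1], since both Fisher informations are at most $1$.
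- **(S3)** For a bounded target $T$, the martingale $s\mapsto\mathbb E[T\mid\mathcal F_{n,s}]$ is continuous, with quadratic variation $\int\|\mathrm{Cov}(T,X\mid\mathcal F_{n,s})\|^2ds$ [19, Ch. 8].

Applying (S3) to the coordinates of $X$ gives $-\partial_sV=\mathbb E\|\Sigma\|_F^2$. Since $0\le V\le1$, the function
$$\beta(n,s)=\mathbb E\|\Sigma(n,s)\|_F^2+V(n,s)-V(n,s+\delta)$$
satisfies
$$0\le\beta\le2,\qquad\int_0^\infty\beta(n,s)\,ds\le1+\delta.\tag{A.1}$$

### A.1 Auxiliary lemmas

**Lemma 1 (Scalar functions).** $H_\rho$ is concave, nondecreasing and $K^2/2$-Lipschitz. The function $\Psi_\rho$ is convex and vanishes on $[K^2,\infty)$. Moreover $|\Psi_\rho-\Psi_{\rho'}|\le C|\sqrt\rho-\sqrt{\rho'}|$.

*Proof.* Let $b$ be a scalar Brownian motion, $z=f(b_\rho)+\xi$, and $g(q)=I(z;b_q)$. By the Markov property, $g$ is nondecreasing and $H_\rho(v)=g(\rho)-g(\rho-v)$.

Let $\Delta_1,\Delta_2$ be the two increments of length $t$ following time $q$, where $q+2t\le\rho$. They are independent given $b_q$ and enter $z$ symmetrically. Hence
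$$g(q+2t)-g(q+t)=I(z;\Delta_2\mid b_q,\Delta_1)\ge I(z;\Delta_2\mid b_q)=g(q+t)-g(q).$$
So $g$ is bounded and midpoint convex, and therefore convex.

The Gaussian maximum-entropy bound gives $0\le H_\rho(v)\le K^2v/2$. With concavity, this yields the Lipschitz bound and the vanishing of $\Psi_\rho$. Also $\Psi_\rho$ is a maximum of affine functions. For the last claim, write $v=\theta\rho$ and apply (S2) conditionally on $N_1$, which gives $|H_\rho(\theta\rho)-H_{\rho'}(\theta\rho')|\le K|\sqrt\rho-\sqrt{\rho'}|$. ∎

**Lemma 2 (One feature).** Let $x\sim\mu$ lie in the unit ball, with mean $m$ and covariance $\Sigma$. Let $z=f(\langle a,x\rangle)+\xi$. For $0\le v\le\rho\le1$,
$$|I(x;z\mid a)-H_\rho(v)|\le C\Big(\|\Sigma\|_{\rm op}+\mathbb E_\mu\big|\|x-m\|^2-v\big|+\mathbb E_\mu\big|\|x\|^2-\rho\big|\Big)^{1/2}.$$

*Proof.* We may assume $f(0)=0$. Choose a unit vector $\hat m$ with $m=\|m\|\hat m$, and let $\perp$ denote projection orthogonal to it. Put $u=x-m$ and $N_1=\langle a,\hat m\rangle$. Then $u_\perp=x_\perp$ and
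$$I(x;z\mid a)=\big[h(z\mid N_1)-h(\xi)\big]-I(z;a\mid N_1).$$

Given $N_1$, the variable $\langle a,x\rangle$ has the law of $\langle x,\hat m\rangle N_1+\|u_\perp\|N_2$. By (S2), the bracket differs from $H_\rho(v)$ by at most
$$K\Big(\mathbb E_\mu\big(\langle x,\hat m\rangle-\sqrt{\rho-v}\big)^2+\mathbb E_\mu\big(\|u_\perp\|-\sqrt v\big)^2\Big)^{1/2}.$$
Now $\langle x,\hat m\rangle$ is within $|\langle u,\hat m\rangle|$ of $\|m\|$, and $\|u_\perp\|$ is within the same distance of $\|u\|$. We also have
$$\mathbb E_\mu\langle u,\hat m\rangle^2\le\|\Sigma\|_{\rm op},\qquad\|m\|^2=\mathbb E_\mu\|x\|^2-\mathbb E_\mu\|u\|^2,\qquad(\sqrt p-\sqrt q)^2\le|p-q|.$$
Together these give the required bound for the bracket.

For the other term, let $\phi$ be the standard normal density and $\zeta=z-f(\langle a,x\rangle)$. The density of $z$ given $a$ is $p_a(z)=\mathbb E_\mu\phi(\zeta)$. Applying (S1) in $a_\perp$,
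$$I(z;a\mid N_1)\le\frac12\,\mathbb E\int\frac{\|\nabla_\perp p_a\|^2}{p_a}\,dz,\qquad\nabla_\perp p_a=\mathbb E_\mu\big[u_\perp f'(\langle a,x\rangle)\,\zeta\phi(\zeta)\big].$$
Put $g_a(z)=\mathbb E_\mu[\zeta^2\phi(\zeta)]$. Since $\zeta^2\phi(\zeta)\le1$ and $\|u_\perp\|\le1$, Cauchy–Schwarz gives both
$$\|\nabla_\perp p_a\|^2\le K^2\|\Sigma\|_{\rm op}\,p_a\qquad\text{and}\qquad\|\nabla_\perp p_a\|^2\le K^2g_a\,p_a.$$
The integrand is therefore at most $K^2\|\Sigma\|_{\rm op}^{1/2}g_a^{1/2}$. Finally,
$$\mathbb E\int g_a^{1/2}dz\le\Big(\pi\,\mathbb E\int(1+z^2)g_a\,dz\Big)^{1/2}\le\big(\pi(4+K^2)\big)^{1/2}.\qquad∎$$

**Lemma 3 (Information density).** Let $\iota(n,s)$ be the information density between $X$ and $(\mathcal Z_n,W_s)$, so that $D_X=\mathbb E[\iota\mid X]$.

(a) For every $x$ in the ball, $0\le\partial_sD_x\le2$ and $0\le D_x(n+1,s)-D_x(n,s)\le2K^2$. Also $\partial_s\mathbb ED_X=V/2$.

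(b) $\mathbb E(\iota(n,s)-D_X(n,s))^2\le C(n+s)$.

(c) The squared error is close to a difference quotient of the profile:
$$\mathbb E\Big(e(n,s)-\frac2\delta\big[D_X(n,s+\delta)-D_X(n,s)\big]\Big)^2\le C\Big(\frac{n+s+\delta}{\delta^2}+\beta(n,s)\Big).$$

*Proof.* With $\zeta_i'=Z_i-f(\langle a_i,x'\rangle)$,
$$\iota=-\log\int\exp\Big(-\frac12\sum_{i\le n}(\zeta_i'^2-\xi_i^2)-\frac s2\|X-x'\|^2-\langle B_s,X-x'\rangle\Big)P(dx').$$
For each fixed value of $X$, Itô's formula gives
$$d\iota=\tfrac12e\,ds+\langle X-m,dB_s\rangle.\tag{A.2}$$
Since $e\le4$, the claims about $s$ in (a) follow. The increment in $n$ is the expected divergence of $\mathcal N(f(\langle a,x\rangle),1)$ from a posterior mixture of such laws. By convexity it is at most $\frac12K^2\cdot4$.

For (b), apply (S1) given $X$, in the variables $\xi_i$, $a_i$ and $B_s/\sqrt s$. Let $\mathbb E'$ average $x'$ over the posterior. The corresponding gradients have norms at most
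$$|\xi_i|+\mathbb E'|\zeta_i'|,\qquad2K\,\mathbb E'|\zeta_i'|,\qquad2\sqrt s.$$
A posterior sample has the same joint law with the observations as $X$. Thus $\mathbb E\,\mathbb E'\zeta_i'^2=1$, and (b) follows.

For (c), integrate (A.2) over $[s,s+\delta]$. The martingale term has second moment at most $4\delta$. For $t$ in this interval,
$$\mathbb E(e(n,t)-e(n,s))^2\le16\,\mathbb E\|m(n,t)-m(n,s)\|^2=16\big(V(n,s)-V(n,t)\big)\le16\beta(n,s).$$
Use (b) to replace $\iota$ by $D_X$ at both endpoints. ∎

### A.2 The main estimate

**Proposition 1.** There is a set of $P$-probability at least $1-e^{-\kappa}$ on which the following hold.

(i) For each $n\le k$, the function $D_x(n,\cdot)$ is within $C\kappa$ of a concave function on $[0,S]$.

(ii) For $n+j\le k$, $0\le s\le K^2k$ and $\lambda\ge0$,
$$D_x(n+j,s)\le D_x(n,s+j\lambda)+j\Psi_{\|x\|^2}(\lambda)+CL.$$

(iii) $D_x(k,0)\ge\mathcal L_k^P(x)-CL$.

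*Proof.* By enlarging $C$ we may assume $\delta\ge K^2$.

*Step 1: partition.* Place a grid of spacing $\lceil\kappa\rceil$ in $[0,k]\times[0,S]$. It has at most $Ck^2/\kappa^2=C\kappa$ points. Partition the ball according to $\lfloor k\|x\|^2\rfloor$ and the values $\lfloor D_x(n,s)/\kappa\rfloor$ at all grid points.

By Lemma 3(a), the values at neighboring grid points differ by at most $C$. Also $D_x(0,0)=0$. So the number $N$ of cells satisfies $\log N\le C\kappa$. Discard the cells of probability less than $e^{-\kappa}/N$. Their total probability is at most $e^{-\kappa}$.

Fix a remaining cell, of probability $p$. Let $P'$ be $P$ conditioned on it, and let $D'_x$ be the profile for the prior $P'$. Put
$$\Phi(n,s)=\mathbb E_{P'}D'_X(n,s),\qquad\rho=\mathbb E_{P'}\|X\|^2.$$

Let $\ell$ be the log-likelihood ratio of the observations under $P'$ against $P$. Then $D_x-D_x'=\mathbb E[\ell\mid X=x]$. We have $\ell\le\log(1/p)\le C\kappa$, and under $P'$ the event $\{\ell<-t\}$ has probability at most $e^{-t}$. Hence $\mathbb E_{P'}(D_X-D_X')^2\le C\kappa^2$.

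By Lemma 3(a), $D_x(n,s)$ varies by at most $C\kappa$ over the cell, at every point of the rectangle. Therefore, throughout the rectangle,
$$\sup_{x\in\text{cell}}|D_x-\Phi|\le C\kappa,\qquad\mathbb E_{P'}(D'_X-\Phi)^2\le C\kappa^2.\tag{A.3}$$
From now on $e,V,\Sigma,\beta$ refer to $P'$. Since $\partial_s\Phi=V/2$ is nonincreasing in $s$, (i) follows.

*Step 2: one exchange.* Let $n<k$ and $s\le S-\delta$. Lemma 3(c) and (A.3) place $e(n,s)$ close to a constant, so
$$\mathbb E(e-V)^2\le C(k^{-4/21}+\beta).$$
Apply Lemma 2 to the posterior, with $v=V(n,s)\le\rho$, and take expectations. On the cell, $|\|x\|^2-\rho|\le1/k$. Jensen's inequality gives
$$|\Phi(n+1,s)-\Phi(n,s)-H_\rho(V)|\le C(k^{-4/21}+\beta)^{1/4}.$$
For $\lambda\in[0,K^2]$, the difference $\Phi(n,s+\lambda)-\Phi(n,s)$ is within $K^2\beta/2$ of $\lambda V/2$. With $V$ and $\beta$ evaluated at $(n,s)$, we obtain
$$\Big|\Phi(n+1,s)-\Phi(n,s+\lambda)-\Big(H_\rho(V)-\frac{\lambda V}2\Big)\Big|\le C(k^{-4/21}+\beta)^{1/4}.\tag{A.4}$$
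If $s$ is random with density at most $1/L$, then by (A.1) the right side has mean at most $Ck^{-1/21}$.

*Step 3: upper bound.* Let $t$ be uniform on $[0,L]$ and $\lambda\le K^2$. Sum (A.4) along the straight path from $(n+j,s+t)$ to $(n,s+t+j\lambda)$, and average over $t$. Each main term is at most $\Psi_\rho(\lambda)$. The errors total at most $Ck\cdot k^{-1/21}=CL$. Removing $t$ costs at most $L$, because $\Phi$ is $\frac12$-Lipschitz in $s$.

By (A.3) and Lemma 1, we may replace $\Phi$ by $D_x$ and $\rho$ by $\|x\|^2$. This proves (ii) for $\lambda\le K^2$. Larger $\lambda$ follow because $D_x$ is nondecreasing in $s$ and $\Psi$ vanishes on $[K^2,\infty)$.

*Step 4: lower bound.* Let $\lambda(v)$ be twice the right derivative of $H_\rho$ at $v<\rho$, and let $\lambda(\rho)=0$. This function is nonincreasing, takes values in $[0,K^2]$, and satisfies
$$H_\rho(v)-\lambda(v)v/2=\Psi_\rho(\lambda(v)).$$
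Starting from $s_k=t$, define for $n=k-1,\dots,0$
$$\lambda_n=\lambda\big(V(n,s_{n+1})\big),\qquad s_n=s_{n+1}+\lambda_n.$$
The map $s\mapsto\lambda(V(n,s))$ is nondecreasing. By induction, $s_n(t')-s_n(t)\ge t'-t$ whenever $t'\ge t$. Thus each $s_n$ has density at most $1/L$. Also $s_n\le L+K^2k\le S-\delta$.

Sum (A.4) along this path. For some $t$ the total error is at most $CL$. With $\bar\lambda=k^{-1}\sum_n\lambda_n$, convexity of $\Psi_\rho$ gives
$$\Phi(k,t)\ge\Phi(0,t+k\bar\lambda)+\sum_n\Psi_\rho(\lambda_n)-CL\ge\Phi(0,k\bar\lambda)+k\Psi_\rho(\bar\lambda)-CL.$$
The replacements made in Step 3 now give (iii). ∎

### A.3 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* Combine (iii) with (ii) for $n=s=0$ and $j=k$. Both $D_x(k,0)$ and $\mathcal L_k^P(x)$ lie in $[0,2K^2k]$, so averaging gives the second claim.

For linear features, $H_\rho(v)=\frac12\log(1+v/\tau^2)$. Hence $\Psi_\rho\le\psi$, with equality on $[(\rho+\tau^2)^{-1},\tau^{-2}]\subset I_\tau$. To the left of this interval, $\Psi_\rho$ has slope $-\rho/2$, while $\partial_s\Phi\le\rho/2$. To its right, $\Psi_\rho=0$. So $\Phi(0,k\lambda)+k\Psi_\rho(\lambda)$ attains its minimum in this interval, and that minimum equals $\min_{I_\tau}\{\Phi(0,k\lambda)+k\psi(\lambda)\}$. Apply (A.3) and Lemma 1. ∎

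*Proof of Corollary 1.* Use $I(Y;\mathcal Z_k)=I(X;\mathcal Z_k)-I(X;\mathcal Z_k\mid Y)$, and apply Theorem 1 to $P$ and to each $P_y$. ∎

*Proof of Corollary 2.* The process $(x_i,\sqrt\gamma\,x_i+G_i)$ is stationary and ergodic. By Barron's theorem [18], the normalized log-density of its output with respect to i.i.d. standard Gaussians converges almost surely to the relative entropy rate. The normalized conditional log-density converges by the ergodic theorem. Thus $\iota(0,d\gamma)/d$ converges in probability to a constant.

By Lemma 3(b), the bounded variable $r_X(d\gamma)/d$ has the same limit, which must be $\mathsf i(\gamma)$. By Lemma 3(a), the convergence is uniform for bounded $\gamma$. Also $\|X\|^2\to\rho$. Theorem 1 and Lemma 1 finish the proof. For linear features, the same uniform convergence shows that any minimizer of $\mathsf i(\alpha\lambda)+\alpha\psi(\lambda)$ on $I_\tau$ is an effective level. ∎

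*Proof of Corollary 3.* Given the weights, let $r^j$ be the robustness profile for the law of $X^j$, evaluated at the point $X^j$. We show by induction that, for every fixed $c$ and with $C=C(K,j,c)$,
$$\mathbb E\big|\|X^j\|-\sqrt{\rho_j}\big|\le Ck^{-1/4},\qquad\mathbb E\sup_{s\le ck}|r^j(s)-R_j(s)|\le CL.$$

Given $X^{j-1}$, the variable $\|X^j\|^2$ is an average of $k_j$ i.i.d. terms in $[0,1]$. The square root of their mean is a $K$-Lipschitz function of $\|X^{j-1}\|$. This gives the first bound.

For the second, condition on $A_1,\dots,A_{j-1}$. Observing $X^j$ at level $s$ is the same as observing $k_j$ features of $X^{j-1}$ with activation $\sqrt{s/k_j}\,f_j$. For that experiment, $r^j(s)=\mathbb E[\iota(k_j,0)\mid X^{j-1},A_j]$. By Lemma 3(b), this is within $C\sqrt k$ of $D_{X^{j-1}}(k_j,0)$ in $L^1$.

Apply Theorem 1 at $O(k^{1/4})$ values of $s$ spaced $k^{3/4}$ apart, with a union bound. The fluctuation terms total $Ck^{3/4}$. Each minimization may be restricted to a bounded range of $\lambda$. The induction hypothesis and Lemma 1 therefore let us substitute $R_{j-1}$ and $\rho_{j-1}$ at expected cost $CL$, uniformly over the grid.

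Between grid points, $r^j$ is $2$-Lipschitz. The function $R_j$ is nondecreasing, because $H_\rho$ increases with the signal-to-noise ratio. This completes the induction. The mutual information in the statement is $\mathbb Er^J(s)$. ∎

## Appendix B. Proofs of Section 2.2

We first record an identity. Let a channel with output $O$ send priors $\mu,\nu$ to laws $\mu_O,\nu_O$. Put $\nu_t=(1-t)\nu+t\mu$ and $T_t=\frac{d\mu}{d\nu_t}(X)\le1/t$. Then
$$\mathrm{KL}(\mu_O\|\nu_O)=\int_0^1\mathrm{Var}_{\nu_t}\big(\mathbb E_{\nu_t}[T_t\mid O]\big)\,\frac{dt}{1-t}.\tag{B.1}$$
Indeed, if $p,q$ are the output densities, the conditional expectation is $p/(q+t(p-q))$. The identity follows by integrating Taylor's formula
$$p\log\frac pq-p+q=\int_0^1\frac{(1-t)(p-q)^2}{q+t(p-q)}\,dt.$$

*Proof of Theorem 2.* Posterior quantities now refer to $P$ itself. Write
$$\lambda=\lambda_k,\qquad v_*=1/\lambda-\tau^2=-2\psi'(\lambda),\qquad Q(n,s)=\mathbb E\big(\mathbb E[T\mid\mathcal F_{n,s}]\big)^2.$$
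Set $Q(n,s)=Q(n,0)$ for $s<0$. Then $Q$ takes values in $[0,1]$ and is nondecreasing in both arguments. The first claim is $Q(k',0)\ge Q(0,k\lambda)-o(1)$.

*Step 1: the value of one feature.* Let $c_s=\mathrm{Cov}(T,X\mid\mathcal F_{n,s})$. By (S3), $\partial_sQ=\mathbb E\|c_s\|^2$. Given $\mathcal F_{n,s}$, the statistic
$$\langle a_{n+1},c_s\rangle\big(\tau Z_{n+1}-\langle a_{n+1},m\rangle\big)$$
has mean zero and covariance $\|c_s\|^2$ with $T$. Its variance is $\|c_s\|^2(\tau^2+\mathrm{tr}\,\Sigma)+2c_s^\top\Sigma c_s$. Regressing $T$ on it gives
$$Q(n+1,s)-Q(n,s)\ge\mathbb E\frac{\|c_s\|^2}{\tau^2+\mathrm{tr}\,\Sigma+2\|\Sigma\|_{\rm op}}.\tag{B.2}$$
In particular, the increment is at least $\gamma\,\partial_sQ$, where $\gamma=1/(\tau^2+3)$.

*Step 2: slopes near the optimal path.* Put
$$\varepsilon_0=\min\{1/2,\gamma\varepsilon\tau^2/2\},\qquad n_0=\lfloor(1-\varepsilon_0)k\rfloor,\qquad b_n=(k-n)\lambda.$$
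The estimates below are uniform in $0\le n\le n_0$. By Proposition 1(ii), Theorem 1 and the hypothesis on $\lambda$, the following hold uniformly on a set of $x$ of probability $1-o(1)$:
$$D_x(n,b_n)\le r_x(k\lambda)+n\psi(\lambda)+o(k)\le D_x(k,0)-(k-n)\psi(\lambda)+o(k),$$
$$D_x(n,b_n+z)\ge D_x(k,0)-(k-n)\,\psi\Big(\lambda+\frac z{k-n}\Big)-o(k).$$
Here $|z|\le c_0k$, with $c_0=\varepsilon_0/(2+2\tau^2)$. Subtracting and expanding $\psi$,
$$D_x(n,b_n+z)-D_x(n,b_n)-v_*z/2\ge-C_0z^2/k-o(k),$$
where $C_0$ depends only on $\tau$ and $\varepsilon_0$.

By Proposition 1(i), the left side is within $C\kappa$ of a concave function $g$ with $g(0)=0$. Fix $\theta>0$ and let $\theta k\le z\le c_0k/8$. All slopes of $g$ on $[0,4z]$ are at most $-g(-z)/z\le C_0z/k+o(1)$. They are at least $(g(8z)-g(4z))/(4z)\ge-17C_0z/k-o(1)$. Since $\kappa=o(\delta)$, for large $k$ and $C_1=37C_0$,
$$\Big|\frac2\delta\big[D_x(n,s+\delta)-D_x(n,s)\big]-v_*\Big|\le\frac{C_1z}k\qquad(b_n\le s\le b_n+3z).\tag{B.3}$$

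Set $M=10C_1/\tau^4$. Fix $\theta$ so small that $\theta e^M\le\min\{c_0,\gamma\varepsilon\}/8$. Define
$$z_n=\theta ke^{Mn/k},\qquad\eta_n=C_1z_n/k,\qquad\sigma_n=b_n+z_n.$$

*Step 3: the posterior covariance.* By (A.1), choose $s^-\in[b_n,b_n+z_n]$ and $s^+\in[b_n+2z_n,b_n+3z_n]$ with $\beta(n,s^\pm)=o(1)$. Superscripts $\pm$ denote values at these points. By Lemma 3(c) and (B.3), the bounded variable
$$\Xi=(|e^--v_*|-\eta_n)_++(|e^+-v_*|-\eta_n)_++\|\Sigma^+\|_{\rm op}$$
has mean $o(1)$.

For $s\in[s^-,s^+]$, write $\mathbb E_s$ for expectation given $\mathcal F_{n,s}$. Then
$$\mathrm{tr}\,\Sigma\le\mathbb E_se^-\le v_*+\eta_n+\mathbb E_s\Xi.$$
By the law of total covariance,
$$\|\Sigma\|_{\rm op}\le\mathbb E_s\big[\|\Sigma^+\|_{\rm op}+\|m^+-m^-\|^2\big]=\mathbb E_s\big[\|\Sigma^+\|_{\rm op}+e^--e^+\big]\le2\eta_n+\mathbb E_s\Xi.$$
The denominator in (B.2) is thus at most $1/\lambda+5\eta_n+3\mathbb E_s\Xi$. It follows that
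$$Q(n+1,s)-Q(n,s)\ge(\lambda-5\lambda^2\eta_n)\,\partial_sQ(n,s)-3\lambda^2\,\mathbb E[\Xi\|c_s\|^2].\tag{B.4}$$
By (S3) and the Burkholder–Davis–Gundy inequality, $\int_0^\infty\|c_s\|^2ds$ has second moment bounded by an absolute constant. By Cauchy–Schwarz, the last term of (B.4) has integral $o(1)$ over $[s^-,s^+]$.

*Step 4: transport.* Let $\omega$ be a fixed smooth bump density on $[0,1]$, rescaled to $[0,\theta k]$. Put $\bar Q(n,s)=\int Q(n,s+t)\,\omega(t)\,dt$. Then $\omega=O(1/k)$ and $\partial_s^2\bar Q=O(1/k^2)$.

The interval $[\sigma_n,\sigma_n+\theta k]$ lies in $[s^-,s^+]$. Averaging (B.4) over it and using Taylor's formula gives
$$\bar Q(n+1,\sigma_n)\ge\bar Q(n,\sigma_n+\lambda-5\lambda^2\eta_n)-o(1/k).$$
For large $k$ we have $5\lambda^2\eta_n\le Mz_n/(2k)\le z_n-z_{n-1}$. So the last argument is at least $\sigma_{n-1}$. Summing over $0\le n\le n_0$,
$$\bar Q(k,\sigma_{n_0})\ge\bar Q(0,\sigma_{-1})-o(1)\ge Q(0,k\lambda)-o(1).$$

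Step 1 similarly gives $\bar Q(n+1,s)\ge\bar Q(n,s+\gamma)-O(k^{-2})$ for all $n$ and all real $s$. Hence
$$Q(k',0)=\bar Q(k',-\theta k)\ge\bar Q(k,\gamma\varepsilon k-\theta k)-o(1).$$
Our choices of $\varepsilon_0$ and $\theta$ ensure $\gamma\varepsilon k-\theta k\ge\sigma_{n_0}$ for large $k$. This proves the first claim.

*Step 5: Shannon information.* Write $I(Y;O)=\sum_yp_y\,\mathrm{KL}((P_y)_O\|P_O)$, where $p_y=\Pr(Y=y)$. It suffices to argue along subsequences on which each $p_y$ converges. If $p_y\to0$, its term is at most $p_y\log(1/p_y)\to0$.

Otherwise use (B.1) with $\mu=P_y$ and $\nu=P$. For fixed $t\in(0,1)$, the density $d\nu_t/dP$ lies in $[1-t,1/p_y]$. Replacing $P$ by $\nu_t$ therefore changes every profile by $O(1)$, and $\lambda_k$ remains an effective level. The first claim, applied to $tT_t$ under $\nu_t$, compares the integrands for the two channels up to $o(1)$. Both integrands are at most
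$$\frac{\chi^2(P_y\|\nu_t)}{1-t}\le\chi^2(P_y\|P)\le\frac1{p_y}.$$
The reverse Fatou lemma completes the proof. ∎

## Appendix C. Proofs of Section 2.3

*Proof of Theorem 3.* First take $k=1$, and let $a$ be the row of $A$. Put $r=(1+\tau^2)^{-1}$. Given $X=x$, set $u=\sqrt r\,x$ and $y=\sqrt r\,U$. Then $(a,y)$ is centered Gaussian, with $\mathrm{Var}\,y=1$, $\mathrm{Cov}(a,y)=u$ and $\|u\|^2=r$.

Define a linear map $\Lambda$ on polynomials by sending the monomial with multi-index $\alpha$ to $\mathrm{He}_\alpha(a)\,\mathrm{He}_{|\alpha|}(y)/|\alpha|!$, where $\mathrm{He}$ denotes the monic Hermite polynomials. In terms of coefficient extraction,
$$\Lambda\langle w,\cdot\rangle^n=n!\,[\eta^nt^n]\exp\Big(\eta\langle a,w\rangle-\tfrac12\eta^2\|w\|^2+ty-\tfrac12t^2\Big).$$
The exponential has mean $e^{\eta t\langle w,u\rangle}$. Powers of linear forms span the polynomials, so $\mathbb E_x\Lambda F=F(u)$ for every polynomial $F$.

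Put $p=\langle w,u\rangle$, $p'=\langle w',u\rangle$ and $q=\langle w,w'\rangle$. The product of two such exponentials has mean
$$\exp\big(\eta\eta'q+tt'+(t+t')(\eta p+\eta'p')\big).$$
In the coefficient of $\eta^nt^n\eta'^{n'}t'^{n'}$, the terms $\eta\eta'q$ and $tt'$ must occur equally often, say $j$ times. So must $t'\eta p$ and $t\eta'p'$, say $i$ times. Thus
$$\mathbb E_x\big[\Lambda\langle w,\cdot\rangle^n\,\Lambda\langle w',\cdot\rangle^{n'}\big]=\sum_{i+j\le\min(n,n')}\frac{n!\,n'!\;q^j\,p^{n-j}\,p'^{\,n'-j}}{(i!\,j!)^2\,(n-i-j)!\,(n'-i-j)!}.$$
By bilinearity, with Frobenius norms on tensors,
$$\mathbb E_x(\Lambda F)^2=\sum_{i,j}\frac{\|\nabla^{i+j}F(u)[u^{\otimes i}]\|^2}{(i!\,j!)^2}\le\sum_n\|\nabla^nF(u)\|^2\sum_{i+j=n}\frac{r^i}{i!\,j!}=\sum_n\frac{(1+r)^n}{n!}\|\nabla^nF(u)\|^2.$$

Let $O=\sqrt r\,X+\sqrt{1+r}\,G$, which is equivalent to $W_{1/(2+\tau^2)}$. Given a polynomial $g$, take $F(\cdot)=\mathbb Eg(\cdot+\sqrt{1+r}\,G)$. By the Hermite expansion of $g$, the last sum equals $\mathbb E_xg(O)^2$. So, given $X$, the statistic $\Lambda F$ has the same mean as $g(O)$ and no larger second moment. Therefore
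$$\mathbb E(T-\Lambda F)^2\le\mathbb E(T-g(O))^2.$$
Polynomials are dense in $L^2(\mathrm{Law}(O))$, because $O$ has exponential moments. This proves the inequality for $\mathrm{mmse}$ when $k=1$.

For general $k$, replace the rows by independent Gaussian observations one at a time, conditioning on all other observations. The conditional law of $X$ remains on the sphere. The $k$ Gaussian observations together are equivalent to $W_{k/(2+\tau^2)}$. The Shannon inequality follows from (B.1) with $\mu=P_y$ and $\nu=P$, averaged over $y$.

For optimality, take $d=1$ and let $T=X$ be a fair sign. At signal-to-noise ratio $s$, the posterior mean has second moment $s-s^2+O(s^3)$. The projection has random signal-to-noise ratio $t\chi_k^2$, where $t=\tau^{-2}$. As $t\to0$, this second moment is
$$kt-(k^2+2k)t^2+O(t^3)\quad\text{for }(A,U),$$
$$kt-(k^2+ck)t^2+O(t^3)\quad\text{for }W_{k/(c+\tau^2)}.$$
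The inequality for $\mathrm{mmse}$ therefore forces $c\ge2$.

Finally, let $Y$ be a sign with $\mathbb E[Y\mid X]=\epsilon X$. For either observation $O$,
$$I(Y;O)=\tfrac12\epsilon^2\,\mathbb E(\mathbb E[X\mid O])^2+O(\epsilon^4).$$
Letting $\epsilon\to0$ shows that the Shannon inequality also forces $c\ge2$. ∎
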